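# The Price of Relaxation: A Sharp Epoch–Memory Threshold for the Binary Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental algorithms such as the perceptron algorithm and ROMMA replace the constraints imposed by the training set with a short summary, and compensate by running for several epochs. We determine how far this strategy can go when the target has $d$ weights in $\{-1,1\}$ and there are $\alpha d$ noise-free Gaussian examples. An algorithm that keeps every constraint learns the target once $\alpha$ exceeds about $1.25$, while approximate message passing (AMP) needs $\alpha>\alpha_*\approx1.49$. We prove that, for all but countably many $\alpha$, an algorithm that runs for $T$ epochs with $M$ bits of memory and improves on the limiting error of AMP by a constant must have $TM=\Omega(d^2)$. Computation is unrestricted. With memory comparable to the perceptron algorithm's, the number of epochs needed for small error therefore jumps at $\alpha_*$ from a constant to $\Omega(d/\log d)$. The result follows from an $\Omega(d^2)$ communication bound that allows unlimited interaction and is tight up to a logarithmic factor.

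**Keywords:** Online Learning, Perceptrons, Memory Lower Bounds, Approximate Message Passing.

## 1. Introduction

The maximum-margin algorithm and the perceptron algorithm [21] treat a training set very differently. Each example is a linear constraint on the weight vector. The first algorithm keeps all of these constraints, and the second keeps a single vector. The algorithm ROMMA of Li and Long [12] links the two, since its weight vector stands for a relaxation of the constraints seen so far. Li and Long showed that, by revisiting the examples, a variant of ROMMA converges to the maximum-margin hypothesis. They asked what rate of convergence is achievable by algorithms of this kind.

Behind this lies a broader question. When can a moderate number of epochs make up for relaxing the constraints? With real weights the constraints are convex, and repeated small corrections suffice. The standard nonconvex test case is the perceptron with binary weights [9].

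In that problem there are $d$ weights and $\alpha d$ random examples. With all of the constraints in hand, the error can be made to vanish once $\alpha$ exceeds about $1.25$ [10, 23, 1]. Approximate message passing [19] has the memory and the cost per epoch of a perceptron-like algorithm, but stalls at a positive error until $\alpha$ reaches $\alpha_*\approx1.49$. The interval between the two thresholds is a basic example of a conjectured hard phase. Optimality theorems for AMP [4, 16] compare it with first-order methods that run for a number of iterations independent of $d$.

In this paper, we show that every small-memory algorithm stalls where AMP does, and for a very long time. Doing better requires the product of the number of epochs and the number of bits of memory to be $\Omega(d^2)$, which is roughly the size of the training set. The summary may be of any form and may take any amount of time to update. The same proof rules out on the order of $d/\log d$ iterations of any first-order method with logarithmic precision, and on the order of $d^2/\log d$ steps of simulated annealing.

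Following an algorithm from epoch to epoch would accumulate too much error over so many epochs. We instead prove a constraint on the posterior distribution that holds for every short transcript, however many rounds produced it. This constraint forbids an interval of values of a measure of progress, and one bit is not enough to jump over that interval.

Section 2 describes the model and derives the lower bound from the constraint. Sections 3 and 4 prove the constraint, by studying first one example and then one weight. Section 5 discusses related work, and Section 6 concludes.

## 2. A lower-bound analysis

### 2.1. The problem and the algorithms

The target $w$ is uniform on $\{-1,1\}^d$. There are $n=\lfloor\alpha d\rfloor$ independent patterns $x_t\sim N(0,I/d)$, with labels $y_t=\operatorname{sign}(w\cdot x_t)$. A hypothesis is a nonzero vector in $\mathbf R^d$. Its generalization error is its angle with $w$ divided by $\pi$. Throughout, $\alpha>0$ is fixed and $d\to\infty$.

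**Epoch algorithms.** Such an algorithm reads the examples in the same order in each of $T$ epochs, and retains $M$ bits from one example to the next. Its updates, and the rule that turns its final state into a hypothesis, are arbitrary measurable maps and may be randomized.

**Protocols.** The examples are divided as evenly as possible into $B$ consecutive blocks, one for each of $B$ players. The players write bits on a common board, in any number of rounds, and may use public and private randomness. The board determines who writes next. The output is a function of the final transcript and the public randomness. The *length* of the protocol is the largest number of bits written. Writing the memory state at the end of each block turns an epoch algorithm into a protocol of length $BTM$.

**Approximate message passing.** Let $\varphi_v$ be the density of $N(0,v)$, let $\varphi=\varphi_1$, and let $\Phi$ be the standard normal distribution function. With $\zeta\sim N(0,1)$, define
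$$
J(v)=2\int\frac{\varphi_v(\omega)^2}{\Phi(\omega/\sqrt v)}\,\varphi_{1-v}(\omega)\,d\omega,
\qquad
\operatorname{mmse}(\lambda)=1-E\tanh(\lambda+\sqrt\lambda\,\zeta),
$$
with $J(1)=2/\pi$. An iteration of AMP takes one epoch and $O(d\log d)$ bits. After $r$ iterations its generalization error tends to $\frac1\pi\arcsin\sqrt{v_r}$, where $v_0=1$ and $v_{r+1}=\operatorname{mmse}(\alpha J(v_r))$ [19, 11, 1]. We use this fact only to show that our bound is sharp.

With $\sup\emptyset=0$, put
$$
v_*(\alpha)=\sup\{v\in(0,1):\operatorname{mmse}(\alpha J(v))>v\},
\qquad
\alpha_*=\sup\{\alpha:v_*(\alpha)>0\}.
$$
Numerically, $\alpha_*\approx1.49$ [1].

The quantity $\operatorname{mmse}(\alpha J(v))$ is continuous, nondecreasing in $v$, and strictly decreasing in $\alpha$. Hence $v_*(\alpha)\le\lim_r v_r\le v_*(\alpha')$ for every $\alpha'<\alpha$. So $\lim_r v_r=v_*(\alpha)$ except at the countably many jumps of $v_*$, and the limit is $0$ for every $\alpha>\alpha_*$.

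### 2.2. Lower bound on the number of bits

Replace each $x_t$ by $y_tx_t$. The labels are then fair coins independent of everything else. By fixing them together with the protocol's randomness, we may restrict attention to deterministic protocols. By giving each player at most one more example, we may assume that the blocks $I_1,\dots,I_B$ all have size $b=n/B$, where $n/d\to\alpha$. Let $X$ be the matrix of patterns and $X_j$ its $j$th block of rows.

Given $w$, each pattern now has density $2\cdot\mathbf 1\{w\cdot x>0\}$ with respect to $N(0,I/d)$. Call the resulting law $P_0$. We will work with the law $P_\sigma$ in which this density is $2\ell(w\cdot x)$, where
$$
\ell(u)=\sigma+(1-2\sigma)\Phi(u/\sigma),\qquad 0<\sigma<1/4.
$$
For $u>0$ we have $1/\ell(u)\le1+2\sigma+2\Phi(-u/\sigma)$, so $\int_0^\infty2\varphi/\ell\le1+3\sigma$. By the Cauchy–Schwarz inequality, every event $\mathcal E$ satisfies
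$$
P_0(\mathcal E)^2\le e^{3\sigma n}P_\sigma(\mathcal E).\tag{1}
$$
Our exponents under $P_\sigma$ will be proportional to $\kappa=\sqrt\sigma$, which outweighs this loss.

Each transcript $\Pi$ corresponds to a product set $\prod_j\mathcal A_j$ of inputs. Let $L_j(w)=P_\sigma(X_j\in\mathcal A_j\mid w)$. The posterior distribution of the target is $\mu_\Pi(w)\propto\prod_jL_j(w)$, and the blocks are independent given $(\Pi,w)$.

Fix $v\in(0,1)$ with $\operatorname{mmse}(\alpha J(v))>v$. Choose $\lambda>\alpha J(v)$ and $\delta>0$ with $\operatorname{mmse}(\lambda)=v+10\delta$, and put
$$
k=\lceil1/\delta\rceil,\qquad\beta=\delta/4,\qquad\gamma=\beta\delta/k.
$$
A *ball* will always be a closed Euclidean ball of squared radius $vd$.

For a distribution $\mu$ on $\{-1,1\}^d$, let $\bar\mu$ be the law of the average of $k$ independent draws from $\mu$. Our measure of progress is
$$
\Psi_\mu(w)=-\frac1{\beta d}\log\int e^{-\beta\|w-m\|^2}\,\bar\mu(dm)\ \in[0,4].
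$$
Roughly, it is the squared error per coordinate with which $w$ can be estimated from $\mu$ and a little advice. We abbreviate $\Psi_{\mu_\Pi}(w)$ to $\Psi$.

**LEMMA 1.**

*(a) Flipping one coordinate of $w$ changes $\Psi_\mu(w)$ by at most $4/d$.*

*(b) If $\mu'\le\mu/p$, then $\Psi_{\mu'}\ge\Psi_\mu-\frac{k}{\beta d}\log\frac1p$.*

*(c) Every ball $\mathcal B$ has $\mu(\mathcal B\cap\{\Psi_\mu\ge v+2\delta\})\le e^{-\gamma d}$.*

*(d) If $\mu$ is uniform, then $\Psi_\mu\ge v+9\delta$.*

**Proof:** Part (a) holds because $m\in[-1,1]^d$, and (b) holds because $\bar\mu'\le p^{-k}\bar\mu$.

For (c), suppose that the set has mass $p>0$, and let $\mu'$ be $\mu$ conditioned on it. The total variance of $\mu'$ is at most $vd$. Jensen's inequality gives $E_{\mu'}\Psi_{\mu'}\le(1+1/k)v\le v+\delta$. By (b),
$$
v+2\delta\le v+\delta+\frac k{\beta d}\log\frac1p,
$$
which is the claim.

For (d), use $\|w-m\|^2\ge d-2w\cdot m$ and $\int e^{2\beta w\cdot m}\bar\mu(dm)\le e^{2\beta^2d/k}$. These give $\Psi_\mu\ge1-2\beta\ge v+9\delta$. □

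Call an event $\mathcal E$ determined by $(\Pi,w)$ *spread* if
$$
P_\sigma(\mathcal E\text{ and }w\in\mathcal B\mid\Pi)\le e^{-\gamma d}
$$
for every transcript and every ball $\mathcal B$. By Lemma 1(c), the event $\{\Psi\ge v+2\delta\}$ is spread.

Let $w^{(i)}$ be $w$ with its $i$th coordinate flipped, and define the *flip rate*
$$
R(\Pi,w)=\frac2d\sum_{i=1}^d\frac{\mu_\Pi(w^{(i)})}{\mu_\Pi(w)+\mu_\Pi(w^{(i)})}.
$$
The following proposition is the constraint mentioned in the introduction. It says that uncertainty $v$ about the whole target forces uncertainty nearly $\operatorname{mmse}(\alpha J(v))$ about a typical weight.

**PROPOSITION 2.** *If $\sigma$ is small enough, and then $B$ is large enough, the following holds. For every sequence of protocols of length $o(d^2)$, every sequence of spread events $\mathcal E$, and all large $d$,*
$$
P_\sigma\big(\mathcal E\text{ and }R\le\operatorname{mmse}(\lambda)-\delta\big)\le e^{-\kappa d}.
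$$

We prove this in Sections 3 and 4. It yields a forbidden interval for $\Psi$.

**LEMMA 3.** *Let $\sigma$ and $B$ be as in Proposition 2, with $\kappa<\beta\delta$. For every sequence of protocols of length $o(d^2)$ and all large $d$,*
$$
P_\sigma(|\Psi-v-4\delta|\le\kappa/4)\le e^{-\kappa d/4}.
$$

**Proof:** Suppose that this fails for infinitely many $d$. Let $P'$ have density proportional to $\exp(-\beta d|\Psi-v-4\delta|)$ with respect to $P_\sigma$. The normalizing constant is at least $e^{-\kappa d/2}$. Hence $|\Psi-v-4\delta|\le\delta$ with $P'$-probability $1-o(1)$. Proposition 2 then shows that $R>v+9\delta$ with $P'$-probability $1-o(1)$.

Given $(\Pi,w)$, draw $m$ with density $\exp(\beta d\Psi-\beta\|w-m\|^2)$ with respect to $\bar\mu_\Pi$. Since relative entropy is nonn\-egative,
$$
E'\|w-m\|^2/d\le E'\Psi\le v+5\delta+o(1).\tag{2}
$$

By Lemma 1(a), flipping a coordinate changes the product of our two densities by a factor of at most $e^{12\beta}$. Let $p_i$ be the probability that $w_i$ changes when it is resampled under $P'$ given $\Pi$, $m$ and the other coordinates. Then $\frac2d\sum_ip_i\ge e^{-12\beta}R$.

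The expected conditional variance of $w_i$ is $2E'p_i$, and it is at most $E'(w_i-m_i)^2$. Therefore
$$
E'\|w-m\|^2/d\ge e^{-12\beta}(v+9\delta)-o(1)\ge v+6\delta-o(1),
$$
contradicting (2). □

We can now prove the main result.

**THEOREM 4.** *Choose $\alpha>0$ and $v\in(0,1)$ with $\operatorname{mmse}(\alpha J(v))>v$. There are $B\in\mathbf N$ and $c>0$ such that, for all large $d$, every randomized $B$-player protocol of length at most $cd^2$, run on $\lfloor\alpha d\rfloor$ noise-free examples, outputs a vector $m$ satisfying*
$$
\Pr\big(\|w-m\|^2\le vd\big)\le e^{-cd}.
$$

**Proof:** First consider a sequence of protocols of length $o(d^2)$, run under $P_\sigma$. Follow $\Psi$ one bit at a time. It starts at or above $v+9\delta$.

Call a bit *surprising* if its probability, given the preceding transcript, is less than $p=e^{-\beta\kappa d/(4k)}$. The probability that some bit is surprising is at most $d^2p$. By Lemma 1(b), any other bit decreases $\Psi$ by at most $\kappa/4$.

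Thus, if no bit is surprising and $\Psi$ ends below $v+2\delta$, then at some time $|\Psi-v-4\delta|\le\kappa/4$. Apply Lemma 3 to the protocol truncated at the time for which this is most likely, and take a union bound over times. Finally, by Lemma 1(c), the probability that $\Psi$ ends at or above $v+2\delta$ while $\|w-m\|^2\le vd$ is at most $e^{-\gamma d}$. Altogether, for large $d$,
$$
P_\sigma(\|w-m\|^2\le vd)\le d^2p+d^2e^{-\kappa d/4}+e^{-\gamma d}\le e^{-\beta\kappa d/(5k)}.
$$

The constants $\beta$ and $k$ do not depend on $\sigma$. So we may fix $\sigma$ small enough that $3\sigma\alpha<\beta\kappa/(10k)$, and then fix $B$. By (1), the success probability under $P_0$ is at most $e^{-c_0d}$ for large $d$, where $c_0=\beta\kappa/(20k)$.

If the theorem failed with this $B$ for every $c<c_0$, a diagonal choice would give protocols of length $o(d^2)$ violating this bound infinitely often. □

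By a *sum query* we mean a request for $\sum_tg_t(x_t,y_t)$, where the $g_t$ are arbitrary integer-valued functions bounded by a fixed power of $d$.

**COROLLARY 5.** *Choose $\alpha<\alpha_*$ and $0\le\varepsilon<\frac1\pi\arcsin\sqrt{v_*(\alpha)}$. There is $c>0$ such that, for large $d$, each of the following attains generalization error at most $\varepsilon$ with probability at most $e^{-cd}$:*

*(a) any epoch algorithm with $TM\le cd^2$;*

*(b) any algorithm, with unlimited memory, that accesses the examples through at most $cd^2/\log d$ adaptive sum queries.*

**Proof:** Choose $v$ as in Theorem 4 with $\arcsin\sqrt v>\pi\varepsilon$. A hypothesis with error at most $\varepsilon$, rescaled to squared length $(1-v)d$, is within squared distance $vd$ of $w$. An epoch costs $BM$ bits of communication, and a sum query costs $O(B\log d)$. □

At logarithmic precision, a gradient of any empirical loss, or a product with $X$ or $X^T$, costs $O(d)$ sum queries. A Metropolis step costs one. This gives the consequences listed in the introduction. Since players have unlimited private storage, part (a) also allows unlimited scratch space attached to each example and accessible while that example is being read.

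The corollary is sharp in two respects. First, outside the exceptional values of $\alpha$, AMP attains every error larger than $\frac1\pi\arcsin\sqrt{v_*(\alpha)}$ in a constant number of epochs. Second, $O(d^2\log d)$ bits suffice to store the patterns to precision $d^{-3}$. Resampling each pattern within its rounding cell changes no label with high probability, so any batch algorithm can then be simulated.

## 3. The margin of one example

We use the following standard facts [3, 25].

* Let $x$ have independent $N(0,1/d)$ entries and let $F$ be $L$-Lipschitz. Then $\operatorname{Var}F\le L^2/d$ and $\Pr(F\ge EF+y)\le e^{-dy^2/(2L^2)}$. Changing the law of $x$ to one with relative entropy $K$ increases $EF$ by at most $L\sqrt{2K/d}$.
* An $m\times m'$ matrix with such entries has expected operator norm at most $(\sqrt m+\sqrt{m'})/\sqrt d$.
* For any two laws, $E'Y\le\mathrm{KL}(P'\|P)+\log Ee^Y$. If $P$ is a product, the relative entropies of the marginals sum to at most $\mathrm{KL}(P'\|P)$.

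Fix a sequence of protocols of length $o(d^2)$. Take $\sigma$ small and then $B$ large enough that
$$
3\kappa+(2\alpha/B)\log(e/\sigma)<\gamma/2.\tag{3}
$$
Call $\mathcal E$ *admissible* if it is spread and $P_\sigma(\mathcal E)\ge e^{-2\kappa d}$. In this section, $\tilde P=P_\sigma(\cdot\mid\mathcal E)$ for admissible events $\mathcal E$. All statements apply equally along subsequences of dimensions.

Conditional laws given $(\Pi,w)$ are the same under $\tilde P$ and $P_\sigma$. Under $\tilde P$, the matrix $X$ has density at most $2^ne^{2\kappa d}$ with respect to the Gaussian law. So there is $C_0=C_0(\alpha)$ such that, for large $d$,
$$
\tilde P(\|X\|>C_0+y)\le e^{-d-dy^2/2}\qquad(y\ge0).\tag{4}
$$
Write $u_t=w\cdot x_t$ for the margin of the $t$th example.

### 3.1. The margin has a Gaussian component

We begin by decomposing a measure into pieces with small covariance, in the spirit of Eldan [8].

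**LEMMA 6.** *Let $\nu$ be a finitely supported distribution on $\{z:\|z\|^2\le D\}$, and let $\theta>0$. Then $\nu$ is a mixture $\sum_{r\ge1}p_r\nu_r$ in which $\operatorname{Cov}(\nu_r)\preceq I/(2\theta)$ for all $r$, and $\sum_{r>m}p_r\le\exp(-me^{-\theta D})$ for all $m$.*

**Proof:** Choose $z_0$ to maximize $\log\int e^{-\theta\|z-z_0\|^2}\nu(dz)$, and set $p_1\nu_1=e^{-\theta\|z-z_0\|^2}\nu\le\nu$. Comparison with $z_0=0$ gives $p_1\ge e^{-\theta D}$. The Hessian at the maximum is $4\theta^2\operatorname{Cov}(\nu_1)-2\theta I\preceq0$. Repeat with the remaining measure. □

Let
$$
Z(\omega)=(\ell*\varphi_v)(\omega)=\sigma+(1-2\sigma)\Phi\big(\omega/\sqrt{v+\sigma^2}\big),
\qquad
q_\omega(u)=\frac{\ell(u)\varphi_v(u-\omega)}{Z(\omega)}.
$$

**LEMMA 7.** *Fix $\rho\ge0$, and let $\psi_1,\dots,\psi_B$ be vectors determined by $(\Pi,w)$, with $\|\psi_j\|\le\rho\sqrt d$. For $t\in I_j$, put $a_t=\psi_j\cdot x_t$. Choose $t$ uniformly. Every weak limit of the law of $(u_t,a_t)$ under $\tilde P$ is the law of a pair $(u,a_0+a_1u)$, where $|a_1|\le2\rho/\sqrt v$ and, given random variables $(\omega,a_0,a_1)$, the density of $u$ is $q_\omega$.*

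**Proof:** The laws of the stated form make up a convex set. This set is weakly closed, because $q_\omega\le\varphi_v(\cdot-\omega)/\sigma$ and so tightness of such laws implies tightness of $(\omega,a_0,a_1)$.

By the separation theorem, it suffices to consider a Lipschitz function $F$ with $|F|\le1$ and
$$
\int F(u,a_0+a_1u)\,\ell(u)\varphi_v(u-\omega)\,du\le0
\quad\text{for all }\omega,\ a_0,\ |a_1|\le2\rho/\sqrt v,\tag{5}
$$
and to prove for each $j$ that $\limsup\frac1b\tilde E\sum_{t\in I_j}F_t\le0$. Here $F_t=F(u_t,a_t)$.

*Removing a few examples.* For $U\subseteq I_j$ and $0\le\tau\le1$, let
$$
\mathcal F_U(\tau)=\log\sum_w\mathbf 1_{\mathcal E}(\Pi,w)\prod_{j'\ne j}L_{j'}(w)\prod_{t\in U}\ell(u_t)e^{\tau F_t}.
$$
Let $\nu_U$ be the distribution on $w$ proportional to the summand. It is determined by $\Pi$ and the rows in $U$. When $U=I_j$ and $\tau=0$, it is the conditional law of $w$ given $(\Pi,X_j)$ under $\tilde P$.

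Fix $\tau\in(0,1)$. Order $I_j$ at random, and choose $t$ uniformly among its last $\lceil\tau^2b\rceil$ elements. Let $U'$ consist of the elements preceding $t$, and let $U=U'\cup\{t\}$. The omitted factors change $\mathcal F$ by at most $\tau^2b\log(e/\sigma)$. By convexity,
$$
\tilde E\sum_{t'\in I_j}F_{t'}
=\tilde E\,\mathcal F_{I_j}'(0)
\le\tilde E\,\frac{\mathcal F_{I_j}(\tau)-\mathcal F_{I_j}(0)}\tau
\le\tilde E\,\mathcal F_U'(\tau)+C\tau b.
$$
In this proof, $C$ denotes constants depending only on $\sigma$. Since $t$ is uniform in $U$ given $U$,
$$
\tilde E\,\mathcal F'_U(\tau)
=\tilde E\left[|U|\frac{\nu_{U'}[F_t\ell(u_t)e^{\tau F_t}]}{\nu_{U'}[\ell(u_t)e^{\tau F_t}]}\right]
\le Cb\Big(\tau+\tilde E\big(\nu_{U'}[F_t\ell(u_t)]\big)_+\Big).\tag{6}
$$
As $\tau$ is arbitrary, it remains to show that the last expectation tends to zero.

The removal serves the following purpose. The expected relative entropy of $X_j$ given $\Pi$, with respect to the Gaussian law, is at most $H(\Pi)+O(d)=o(d^2)$. By the chain rule, the expected relative entropy of $x_t$ given $\Pi$ and the rows in $U'$ is at most
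$$
o(d^2)/(\tau^2b)=o(d).\tag{7}
$$
This could fail if we conditioned on all of the other rows.

*Decomposing $\nu_{U'}$.* Since $\sigma\le\ell\le1$, the function $L_j$ varies by a factor of at most $\sigma^{-b}$. Hence
$$
\nu_{U'}\le(e/\sigma)^{2b}\,\mathbf 1_{\mathcal E}\,\mu_\Pi/P_\sigma(\mathcal E\mid\Pi).
$$
Except with $\tilde P$-probability $e^{-\kappa d}$, we have $P_\sigma(\mathcal E\mid\Pi)\ge e^{-3\kappa d}$. In that case (3) shows that every ball has $\nu_{U'}$-mass at most $e^{-\gamma d/2}$.

Apply Lemma 6 to the law of $(w,\psi_j)$ under $\nu_{U'}$, with $\theta=\gamma/(8(1+\rho^2))$. Let $(\bar w_r,\bar\psi_r)$ be the mean of the $r$th piece. The pieces with $r>e^{\gamma d/4}$ have total mass $o(1)$. A union bound over the others gives
$$
\sum_rp_r\,\nu_r\big(\|w-\bar w_r\|^2\le vd\big)=o(1).\tag{8}
$$

*Projecting a piece.* Let $\mathcal L_r(x)$ be the law under $\nu_r$ of
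$$
\big(x\cdot(w-\bar w_r),\ x\cdot(\psi_j-\bar\psi_r)\big),
$$
and let $\mathcal L_r$ be its average over $x\sim N(0,I/d)$. Let $\Delta_r(x)$ be the bounded-Lipschitz distance between these two laws.

By the covariance bound, the integral of any 1-Lipschitz function against $\mathcal L_r(x)$ is $\theta^{-1/2}$-Lipschitz in $x$. Its variance for Gaussian $x$ is therefore at most $1/(\theta d)$. The second moment of $\mathcal L_r$ is at most $4(1+\rho^2)$. So, up to any prescribed expected error, $\Delta_r$ is a maximum over finitely many test functions that do not depend on $d$ or $r$. Thus $E\Delta_r(x)=o(1)$ for Gaussian $x$, uniformly in the piece.

The function $\Delta_r$ is itself $\theta^{-1/2}$-Lipschitz, so (7) gives
$$
\tilde E\sum_rp_r\Delta_r(x_t)=o(1).\tag{9}
$$

Now $\mathcal L_r$ is a mixture of centered bivariate Gaussians, one for each $w$. Consider a component with $\|w-\bar w_r\|^2>vd$. Its first coordinate has variance greater than $v$, and the coefficient for regressing the second coordinate on the first has magnitude at most $2\rho/\sqrt v$. Every translate of this component is a mixture of laws of $(u,a_0+a_1u)$ with $u\sim N(\omega,v)$. By (5), the integral of $F\ell$ against it is nonpositive.

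Translating by $(x_t\cdot\bar w_r,x_t\cdot\bar\psi_r)$ and using (8) and (9), we see that the last expectation in (6) tends to zero. □

### 3.2. The mixing distribution near the boundary

Under $P_\sigma$, the margins are independent with density $2\ell\varphi$. Since $\mathrm{KL}(\tilde P\|P_\sigma)\le2\kappa d$, the variable $u$ in Lemma 7 satisfies
$$
\mathrm{KL}(\operatorname{law}(u)\,\|\,2\ell\varphi)\le2\kappa/\alpha.\tag{10}
$$
For bounded continuous $g$, define
$$
N_1(g)^2=\sup E\big[E(g(u)\mid\omega)^2\big],\qquad
N_2(g)^2=\sup E\big[\operatorname{Cov}(u,g(u)\mid\omega)^2\big].
$$
Also let $N_3=\sup|E[\ell''(u)/\ell(u)]|$. The suprema are over all laws of $\omega$ for which $u\sim q_\omega$ satisfies (10).

The score $s=\ell'/\ell$ blows up as $\sigma\to0$. We will compare it with a fixed continuous probability density $f=f_\epsilon$ supported on $[\epsilon,2\epsilon]$, where $0<\epsilon\le1/2$.

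**LEMMA 8.** *As $\sigma\to0$, we have $N_1(s)^2\to J(v)$ and $N_3\to0$. Moreover,*
$$
\eta(\epsilon):=\limsup_{\sigma\to0}\big(N_1(s-f_\epsilon)+N_2(s-f_\epsilon)\big)
$$
*tends to zero as $\epsilon\to0$.*

**Proof:** For each $\sigma$, choose any law of $\omega$ allowed by (10), and write it as $Z\,d\pi$. The measure $\pi$ has mass at most $1/\sigma$, and $u$ has density $\ell\cdot(\pi*\varphi_v)$. We have
$$
E[E(s\mid\omega)^2]=\int\frac{Z'^2}Z\,d\pi,\qquad E[\ell''/\ell]=\int Z''\,d\pi.\tag{11}
$$

For $m=0,1$, let $A_m(\omega)=\int u^m(\ell'-f\ell)(u)\varphi_v(u-\omega)\,du$. Note that $E(u\mid\omega)=\omega+vZ'/Z$ and $0\le Z'/Z\le C(1+|\omega|)$. Hence the expectations defining $N_1(s-f)^2$ and $N_2(s-f)^2$ are at most
$$
C\int(1+\omega^2)\frac{A_0^2+A_1^2}Z\,d\pi,\tag{12}
$$
where $C$ depends only on $v$.

Put $K=\log(1/\sigma)$. Since $Z\ge\sigma$ and the numerators have Gaussian tails, the region $|\omega|>K$ contributes less than any power of $\sigma$ to (11), to (12), and to $\pi*\varphi_v$ on $[0,1]$. Discard it, and let $H=\pi*\varphi_v$ for the remaining measure.

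On $[0,1]$ we have $\ell\ge1/2$, so (10) and Pinsker's inequality give
$$
\|H-2\varphi\|_{L^1[0,1]}=O(\sigma^{1/4}).
$$
Also $|H^{(m)}|\le C_mK^mH$ on this interval. The Sobolev inequality, rescaled to $[0,y]$, says that
$$
|g^{(m)}(0)|\le C_m\big(y^{-m-1}\|g\|_{L^1[0,1]}+y\|g^{(m+2)}\|_{L^1[0,1]}\big)
$$
for smooth $g$ and $0<y\le1$. Taking $g=H-2\varphi$ and $y=K^{-m-3}$ shows that $H^{(m)}(0)\to2\varphi^{(m)}(0)$ for every $m$.

The number $H^{(m)}(0)$ is the integral against $\varphi_v\,d\pi$ of a fixed polynomial of degree exactly $m$. Since $2\varphi=2\varphi_{1-v}*\varphi_v$, all moments of $\varphi_v\,d\pi$ converge to those of the Gaussian measure $2\varphi_v\varphi_{1-v}\,d\omega$. By the method of moments, we may pass to the limit in integrals against $\varphi_v\,d\pi$ whose integrands are continuous, converge locally uniformly, and have a common polynomial bound on $[-K,K]$.

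On $[-K,K]$ we have $Z'/\varphi_v\to1$ uniformly. Thus $Z'^2/(Z\varphi_v)$ and $Z''/\varphi_v$ are such integrands. Their limits are $\varphi_v(\omega)/\Phi(\omega/\sqrt v)$ and $-\omega/v$, so the integrals in (11) tend to $J(v)$ and $0$.

For (12), we claim that
$$
(A_0^2+A_1^2)/(Z\varphi_v)\le C(1+|\omega|)\quad\text{on }[-K,K],
$$
uniformly in $\epsilon$ and small $\sigma$. The term $\ell'$ contributes $Z'$ to $A_0$ and $Z'\omega\sigma^2/(v+\sigma^2)$ to $A_1$, and both obey this bound. For the term $f\ell$ we have $u\in[0,1]$. If $\omega\le0$, then $\varphi_v(u-\omega)\le\varphi_v(\omega)$. If $\omega>0$, then $Z\ge1/2$ and $\varphi_v(u-\omega)^2\le C\varphi_v(\omega)$. This proves the claim.

As $\sigma\to0$, locally uniformly,
$$
A_0\to\varphi_v(\omega)-\int f(u)\varphi_v(u-\omega)\,du,\qquad
A_1\to-\int uf(u)\varphi_v(u-\omega)\,du.
$$
Both limits vanish as $\epsilon\to0$. Dominated convergence completes the proof. □

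### 3.3. What a transcript reveals about an update

For bounded continuous $g$, define
$$
S_j^g=\sum_{t\in I_j}g(u_t)x_t,\qquad
h_j^g=E[S_j^g\mid\Pi,w],\qquad
h^g=\sum_jh_j^g.
$$
Thus $S_j^g$ is a perceptron-like update from block $j$, evaluated at the true target. We write $S^g_{ji}$ and $h^g_{ji}$ for coordinates, and put
$$
h^g(i)=\sum_jh^g_{ji},\qquad\Lambda^g(i)=\sum_j(h^g_{ji})^2.
$$

**LEMMA 9.** *There is $C=C(\alpha,v)$ such that*
$$
\limsup_d\tilde E\|h^g\|/\sqrt d\le C\big(N_1(g)+N_2(g)\big).\tag{13}
$$
*If $0<q\le1$ and $A$ is a set of $\lceil qd\rceil$ coordinates determined by $(\Pi,w)$, then*
$$
\limsup_d\frac1d\tilde E\sum_{i\in A}\Lambda^g(i)\le q\alpha N_1(g)^2+C'B^{-1/4},\tag{14}
$$
*where $C'$ depends only on $\alpha,v,\sigma$ and $g$.*

**Proof:** For a limit law in Lemma 7, with $a=a_0+a_1u$,
$$
E[ag(u)]=E[a\,E(g\mid\omega)]+E[a_1\operatorname{Cov}(u,g\mid\omega)].
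$$
By (4), the second moments of $u_t$ and $a_t$ stay bounded as $d\to\infty$. Passing to weak limits and applying the Cauchy–Schwarz inequality gives
$$
\limsup_d\frac1n\tilde E\sum_j\psi_j\cdot h_j^g
\le N_1(g)\limsup_d\Big(\frac1n\tilde E\sum_j\|X_j\psi_j\|^2\Big)^{1/2}+\frac{2\rho}{\sqrt v}N_2(g).\tag{15}
$$
For (13), let every $\psi_j$ have length $\sqrt d$ and point along $h^g$, and use (4).

For (14), note that $\|h_j^g\|\le\|g\|_\infty\sqrt b\,E[\|X\|\mid\Pi,w]$. By (4), the event $E[\|X\|\mid\Pi,w]>C_0+1$ contributes negligibly. On that event set $\psi_j=0$. Otherwise, let $\psi_j$ be $h_j^g$ restricted to $A$. We may then take $\rho=O(B^{-1/2})$.

Let $X_{j,A}$ consist of the columns of $X_j$ in $A$. For a fixed $A$ and Gaussian $X$, the quantity
$$
\frac1B\sum_j\Big(\|X_{j,A}\|-\sqrt{|A|/d}\Big)_+
$$
has mean at most $\sqrt{b/d}+d^{-1/2}$ and is $B^{-1/2}$-Lipschitz. It exceeds its mean by $yB^{-1/2}$ with probability at most $e^{-dy^2/2}$. For a large enough $y=y(\alpha)$, this overcomes both the $2^d$ choices of $A$ and the density bound $2^ne^{2\kappa d}$.

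Since $\|\psi_j\|^2=O(b)$, it follows that
$$
\frac1d\tilde E\sum_j\|X_j\psi_j\|^2\le\frac qd\,\tilde E\sum_j\|\psi_j\|^2+O(B^{-1/2})+o(1).
$$
If $z$ is the left side of (14), then (15) now gives
$$
z\le N_1(g)\sqrt{\alpha qz}+O(B^{-1/4})\le\tfrac12\big(z+q\alpha N_1(g)^2\big)+O(B^{-1/4}).
$$
Rearranging proves (14). □

## 4. The posterior odds of one weight

We now prove Proposition 2. Suppose that it is false. Then for arbitrarily small $\sigma$, and for arbitrarily large $B$ given $\sigma$, there are protocols of length $o(d^2)$ and spread events $\mathcal E$ such that, for infinitely many $d$,
$$
P_\sigma(\mathcal E)>e^{-\kappa d},\qquad R\le\operatorname{mmse}(\lambda)-\delta\ \text{ on }\mathcal E.\tag{16}
$$
Let $\tilde P=P_\sigma(\cdot\mid\mathcal E)$. Any subevent of $\mathcal E$ that is determined by $(\Pi,w)$ and has $\tilde P$-probability bounded below is admissible for large $d$. So Section 3 also applies after conditioning on such a subevent.

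Fix $\epsilon$ small enough that $\eta(\epsilon)\le1$ and $\alpha(\sqrt{J(v)}+\eta(\epsilon))^2<\lambda$. Let $i$ be an independent uniform coordinate. In this section, $o(1)$ denotes a quantity that vanishes when first $d\to\infty$, then $B\to\infty$, and then $\sigma\to0$. For random variables, it means convergence in $\tilde P$-probability.

### 4.1. Two consequences of Section 3

Let $D=E[\frac1d\sum_t\ell''(u_t)/\ell(u_t)\mid\Pi,w]$. We claim that
$$
\tilde P(\Lambda^f(i)>\lambda)=o(1),\qquad D\ge-o(1).\tag{17}
$$

Fix $q\in(0,1)$. Suppose that, with probability at least $q$, at least $qd$ coordinates have $\Lambda^f(i)>\lambda$. Condition on this event, and apply (14) to $\lceil qd\rceil$ of those coordinates. This gives
$$
q\lambda\le q\alpha N_1(f)^2+C'B^{-1/4}.
$$
Since $N_1(f)\le N_1(s)+N_1(s-f)$, Lemma 8 shows that this is false for small $\sigma$ and large $B$. So eventually $\tilde P(\Lambda^f(i)>\lambda)\le2q$.

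Similarly, if $D<-q$ with probability at least $q$, conditioning on this event and applying Lemma 7 gives $q\le\alpha N_3$. This is false for small $\sigma$, and (17) follows.

### 4.2. Each block contributes little

Under $P_\sigma$ we can write
$$
x_t=G_t+e_tw/d,\qquad e_t=u_t-G_t\cdot w,
$$
where the rows $G_t\sim N(0,I/d)$ of a matrix $G$ are independent of one another and of $(w,u)$. The vector $Gw$ is standard normal and independent of $(w,X)$, and it remains so under $\tilde P$. By (4), $\tilde E\sum_te_t^2=O(d)$.

The columns of $G$ are independent under $P_\sigma$ given $(w,u)$. Therefore
$$
\tilde E\,\mathrm{KL}\big(\tilde P(G_{\cdot i}\in\cdot\mid w,u,i)\,\big\|\,N(0,I/d)\big)\le2\kappa.\tag{18}
$$

Let $\chi(y)=\min(y^2,|y|^3)$, so that $\chi(y+y')\le8(\chi(y)+\chi(y'))$. Suppose that $\Gamma_1,\dots,\Gamma_m$ are independent centered Gaussians with variances $O(1/m)$, and that $c_1,\dots,c_m$ are bounded. For large $m$, Taylor expansion bounds each factor of the relevant product by $1+O(1/m)$, giving
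$$
E\exp\Big(\sqrt m\sum_r\chi(\Gamma_r)\Big)=O(1),\qquad
E\exp\Big(\sqrt m\,\Big|\sum_rc_r(\Gamma_r^2-E\Gamma_r^2)\Big|\Big)=O(1).\tag{19}
$$
Under any law with bounded relative entropy, both sums therefore have expected magnitude $O(m^{-1/2})$.

For $g\in\{s,f\}$, apply this to $\Gamma_j=\sum_{t\in I_j}g(u_t)G_{ti}$, with $m=B$, conditionally on $(w,u)$. We have
$$
\sum_j(S_{ji}^g-\Gamma_j)^2\le\|g\|_\infty^2\frac b{d^2}\sum_te_t^2,
$$
and the right side has expectation $O(1/B)$. With $Q^g=\frac1d\sum_tg(u_t)^2$, we obtain
$$
\tilde E\sum_j\chi(S_{ji}^g)=o(1),\qquad
\tilde E\Big|\sum_j(S_{ji}^g)^2-Q^g\Big|=o(1).\tag{20}
$$
In particular,
$$
\sum_j\operatorname{Var}(S_{ji}^g\mid\Pi,w,i)=E[Q^g\mid\Pi,w]-\Lambda^g(i)+o(1).\tag{21}
$$

We also need two elementary expansions. If $E\chi(Y)$ and $E|Y'|$ are small, then, with $\mathbf i=\sqrt{-1}$,
$$
Ee^{\mathbf iY}=\exp\big(\mathbf iEY-\tfrac12\operatorname{Var}Y+O(E\chi(Y))\big),\tag{22}
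$$
$$
\log Ee^{Y+Y'}\ge EY+\tfrac12\operatorname{Var}Y-O\big(E\chi(Y)+E|Y'|\big).\tag{23}
$$
Indeed, both $e^{\mathbf iy}$ and the Lipschitz function $\min(e^y,e)$ agree with their second-order Taylor polynomials at zero up to $O(\chi(y))$. Take expectations and logarithms, using $E|Y|=O((E\chi(Y))^{1/3})$ and $EY^2=O((E\chi(Y))^{2/3})$.

### 4.3. Expanding the odds

Let $\xi_i=\log(\mu_\Pi(w^{(i)})/\mu_\Pi(w))$. The product form of the posterior gives
$$
\xi_i=\sum_j\log E\bigg[\prod_{t\in I_j}\frac{\ell(u_t-2w_ix_{ti})}{\ell(u_t)}\ \bigg|\ \Pi,w,i\bigg].
$$
For fixed $\sigma$, the derivatives of $s$ are bounded. The logarithm of the $t$th ratio is therefore
$$
-2w_ix_{ti}s(u_t)+2x_{ti}^2s'(u_t)+O(\chi(x_{ti})).
$$

Apply (18) and (19) to the entries $G_{ti}$, with $m=n$, and use $\tilde E\sum_t(x_{ti}-G_{ti})^2=O(1/d)$. The logarithm of the product for block $j$ equals
$$
-2w_iS_{ji}^s+\frac2d\sum_{t\in I_j}s'(u_t)+Y_j',
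$$
where $\tilde E|Y_j'|\to0$ as $d\to\infty$. The middle term is uniformly $O(1/B)$ for fixed $\sigma$. It therefore has a negligible effect on the sum of the conditional variances and on the first bound in (20).

Now apply (23) to each block, followed by (21) and the identity $s^2+s'=\ell''/\ell$. This gives
$$
\xi_i\ge-2w_ih^s(i)-2\Lambda^s(i)+2D-o(1).
$$

Let $p(y)=e^y/(1+e^y)$, so that $\tilde ER=2\tilde Ep(\xi_i)$. The function $p$ is increasing, bounded and Lipschitz. We can discard $D$ by (17).

To replace $s$ by $f$, apply Lemma 9 to $s-f$, with $q=1$:
$$
\tilde E|h^{s-f}(i)|\le C\eta(\epsilon)+o(1),\qquad
\tilde E\Lambda^{s-f}(i)\le\alpha\eta(\epsilon)^2+o(1).
$$
We also have $\sqrt{\Lambda^s(i)}\le\sqrt{\Lambda^f(i)}+\sqrt{\Lambda^{s-f}(i)}$, and $\Lambda^f(i)\le\lambda$ with probability $1-o(1)$. Hence
$$
\tilde ER\ge2\tilde E\,p\big(-2w_ih^f(i)-2\Lambda^f(i)\big)-C\eta(\epsilon)-o(1),\tag{24}
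$$
where $C$ depends only on $\alpha$, $v$ and $\lambda$.

### 4.4. Comparison with a Gaussian observation

Put $Q_0=2\alpha\int f^2\varphi$ and $m_0=2\alpha\int uf(u)\varphi(u)\,du$, so that $0\le m_0\le2\alpha\epsilon$. The function $f$ does not depend on $\sigma$. Hoeffding's inequality and (16) therefore give
$$
Q^f=Q_0+o(1),\qquad\frac1d\sum_tu_tf(u_t)=m_0+o(1).
$$

We have
$$
w_i\sum_jS_{ji}^f=w_i\sum_tf(u_t)G_{ti}+\frac1d\sum_tu_tf(u_t)-\frac1d\sum_t(G_t\cdot w)f(u_t).
$$
By (18) and Pinsker's inequality, the conditional law of the first term is, on average, within total variation distance $\sqrt\kappa$ of $N(0,Q^f)$. The last term has variance $O(1/d)$. So the left side converges in law to $N(m_0,Q_0)$.

We can compute its characteristic function in a second way, using the independence of the blocks given $(\Pi,w)$. By (20)–(22), its conditional characteristic function at a fixed real $\tau$ is
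$$
\exp\Big(\mathbf i\tau w_ih^f(i)-\frac{\tau^2}2\big(Q_0-\Lambda^f(i)\big)\Big)+o(1).
$$
By (17), we may replace $\Lambda^f(i)$ here by $\min(\Lambda^f(i),\lambda)$, which makes the expression bounded. Taking expectations and multiplying by $e^{\tau^2(Q_0-\lambda)/2}$ gives
$$
\tilde E\exp\Big(\mathbf i\tau w_ih^f(i)-\frac{\tau^2}2\big(\lambda-\Lambda^f(i)\big)_+\Big)
=e^{\mathbf i\tau m_0-\tau^2\lambda/2}+o(1).
$$
Thus, for an independent standard normal $\zeta$, the variable
$$
W=w_ih^f(i)+\sqrt{(\lambda-\Lambda^f(i))_+}\;\zeta
$$
converges in law to $N(m_0,\lambda)$.

When $\Lambda^f(i)\le\lambda$, we have $E_\zeta e^{-2W-2\lambda}=e^{-2w_ih^f(i)-2\Lambda^f(i)}$. Since $y/(1+y)$ is concave,
$$
p\big(-2w_ih^f(i)-2\Lambda^f(i)\big)\ge E_\zeta\,p(-2W-2\lambda).
$$
Finally, $2p(-2y)=1-\tanh y$. Substituting in (24), we obtain
$$
\tilde ER\ge\operatorname{mmse}(\lambda)-2\alpha\epsilon-C\eta(\epsilon)-o(1).
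$$
For small enough $\epsilon$, this contradicts (16). This proves Proposition 2, and with it Theorem 4. □

## 5. Related work

Learning a perceptron with binary weights from random examples was studied by Gardner and Derrida [9]. Györgyi [10] and Sompolinsky, Tishby and Seung [23] predicted the discontinuous transition to perfect generalization. Barbier et al. [1] proved the formula for the optimal batch error and compared it with the error of AMP. The numerical values of both thresholds are taken from that literature.

The closest earlier results are those of Celentano, Montanari and Wu [4] and Montanari and Wu [16]. For broad families of estimation problems, they show that AMP is optimal among first-order methods with the same fixed number of iterations. Our result concerns one problem, but allows arbitrary messages and a number of iterations nearly linear in the dimension. Manoel et al. [14] analyze streaming versions of AMP, including on the binary perceptron, within the class of procedures that retain only posterior marginals.

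Quadratic memory lower bounds for learning begin with Raz's theorem on parities [20]. That theorem has been extended to a constant number of passes [13] and, recently, to a growing number [18]. For real-valued data there are one-pass bounds for regression [22, 17] and for linear separation on specially constructed training sets [5]. Dudeja and Hsu [7] use communication complexity to obtain multi-pass bounds for tensor PCA and related problems. These results concern the order of the required resources. Locating the transition at $\alpha_*$ requires an argument that loses no constant factor in the sample size.

Several ingredients have earlier sources. Examining one example and then one weight is the cavity method [15, 24], which we apply to the posterior given a transcript. Conditional expectations of scores were used for communication-constrained estimation by Barnes, Han and Özgür [2]. Lemma 7 uses the approximate normality of typical projections, as in Diaconis and Freedman [6], together with a decomposition related to Eldan's [8]. The forbidden-interval argument is modeled on bottleneck arguments for Markov chains.

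## 6. Conclusion

For the noise-free binary perceptron, keeping only a short summary of the constraints raises the number of examples needed from about $1.25d$ to about $1.49d$. Further epochs do not remove this cost until their number times the memory reaches order $d^2$.

The theorem is not a lower bound against all polynomial-time algorithms, which may store the whole training set. Its constants $B$ and $c$ are not explicit, and the result for general epoch algorithms assumes that the order of the examples stays fixed. It would be interesting to allow a new order in every epoch, to treat other distributions on the weights, and to decide whether the same threshold holds with only two players.
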